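\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dom}{\operatorname{dom}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}{Example}
\numberwithin{equation}{section}

\title{Multivariate Optimized Certainty Equivalents and an Elementary Proof of their Dual Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kaaka\"i, Matoussi and Tamtalini that the multivariate Optimized Certainty Equivalent (OCE) is a continuous and subdifferentiable convex risk measure whose dual representation is attained. All the convex duality takes place in $\R^d$. The optimal density is obtained by adding a constant vector to an almost sure limit of nearly optimal ones. The loss function may be nonsmooth and may take the value $+\infty$.
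\end{abstract}

\noindent{\bf Keywords}: Optimized certainty equivalent, multivariate risk measures, dual representation, risk allocations.

\section*{Introduction}

A capital requirement can be read in two ways: as the cheapest amount of cash that makes a position tolerable, or as its worst expected loss over a family of penalized scenarios. Passing from one reading to the other has been central to the theory of risk measures since \citet{artzner}, \citet{fs} and \citet{frg}. For the optimized certainty equivalent of \citet{bt86,bt07}, both readings are explicit. The first involves a loss function, and the second its convex conjugate. Unbounded positions in Orlicz hearts are treated in \citet{cl} and \citet{dkp}.

For a system of $d$ portfolios, the cash amount becomes a vector, and a scenario becomes a vector of probabilities. A functional of this kind appears in the study of multivariate shortfall risk by \citet{armenti}. It was developed as a systemic risk measure by \citet{kmt}, whose main result (their Theorem 1.3) gives its properties and its dual representation.

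Their proof, like the univariate one in \citet{dkp}, works in the space of positions. It needs the Banach lattice structure of the Orlicz heart and the description of its dual, an automatic continuity and subdifferentiability theorem \citep{cl,bf}, the Fenchel--Moreau theorem in that space, and the theorem of \citet{r68} on conjugates of integral functionals. Their Theorem 1.5 suggests a second route, which reads the optimal density off the first order condition. This is easy for a finite loss function that is differentiable or univariate. In general, it moves the difficulty into the theorem that subdifferentiation commutes with expectation \citep{strassen,rw}, since that theorem is what supplies the density.

The proof given here uses none of these results. It relies on biconjugation in $\R^d$, monotone convergence, Fatou's lemma and the completeness of $L^2$. We fix the position and regard the value of the dual problem as a function of the mean of the density, that is, of $d$ real variables. Its biconjugate provides nearly optimal densities, and these can be chosen to converge almost surely. One would normally have to show next that no mass is lost in the limit. We avoid this: \emph{any lost mass can be put back as a constant vector, and Fatou's lemma shows that the result is optimal}. The other assertions of the theorem, and the first order condition, then take a few lines each. The same argument covers loss functions with infinite values. These are allowed in the statement of \citet{kmt}, but their proof uses that the Orlicz heart contains the bounded vectors, which holds only for finite loss functions.

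The first two steps are borrowed. Conjugating a finite-dimensional value function is the standard approach to entropy minimization under moment constraints \citep{bl}, and identity \eqref{conj} below is an elementary vector analogue of Theorem 1.1 in \citet{cm}. The convergent sequence comes from the exponential argument of \citet[Lemma A1.1]{ds}, which we write out. Combining that lemma with Fatou's to solve a dual problem is familiar from \citet{ks}. Our constant vector plays the part of the singular functionals in \citet{r71}. What we contribute is the correction by a constant and the short proof that results from it.

The paper has two sections. Section \ref{MOCE} recalls the definitions and proves the main theorem. Section \ref{RA} deduces the existence and characterization of risk allocations.

\section{Multivariate OCE and its representation}\label{MOCE}

We work on an arbitrary probability space $(\Omega,\mathcal F,P)$. The spaces $L^0$ and $L^1$ consist of the measurable and the integrable $\R^d$-valued random vectors. Inequalities between vectors and the absolute value $|x|$ are componentwise, $\|x\|$ is the Euclidean norm, and $\one=(1,\dots,1)$. For $g:\R^d\to(-\infty,\infty]$, we write $\dom g=\{g<\infty\}$ and $g^*(z)=\sup_x\{x\cdot z-g(x)\}$. If $g$ is convex and not identically $+\infty$, then $g^{**}$ is its lower-semicontinuous hull \citep[Theorem 12.2 and Section 7]{r70}:
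\begin{equation}\label{biconj}
g^{**}(y)=\sup_{\varepsilon>0}\ \inf_{\|y'-y\|\le\varepsilon}g(y'),\qquad y\in\R^d.
\end{equation}
This is the only theorem of convex analysis that we quote. The definitions below are those of \citet{kmt}.

\begin{Definition}
A loss function is a nondecreasing, convex and lower-semicontinuous map $l:\R^d\to(-\infty,\infty]$ such that $l(0)=0$ and $l(x)>\one\cdot x$ for $x\ne0$.
\end{Definition}

The conjugate $l^*$ is convex, lower-semicontinuous and nonnegative, and $l^*(\one)=0$. Moreover $\dom l^*\subseteq[0,\infty)^d$, because $l\le0$ on $(-\infty,0]^d$. With $\theta(x)=l(|x|)$, the Orlicz heart and its Luxemburg norm are
\begin{gather*}
M^\theta=\{X\in L^0: E[\theta(\lambda X)]<\infty\text{ for all }\lambda>0\},\\
\|X\|_\theta=\inf\{\lambda>0:E[\theta(X/\lambda)]\le1\}.
\end{gather*}
The function $\theta$ is convex and even, and $\theta(x)$ dominates both $l(x)$ and $\one\cdot|x|$. Hence $M^\theta$ is a vector subspace of $L^1$.

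For a vector $Q=(Q_1,\dots,Q_d)$ of probabilities absolutely continuous with respect to $P$, with vector of densities $Z=dQ/dP$, we set
$$\alpha(Q)=E[l^*(Z)],\qquad \mathcal D^{l^*}=\{Q:\alpha(Q)<\infty\},\qquad E_Q[X]=E[Z\cdot X].$$
By \eqref{young} below, the last expectation is finite for $Q\in\mathcal D^{l^*}$ and $X\in M^\theta$.

\begin{Definition}
The multivariate OCE of $X\in M^\theta$ is
\begin{equation}\label{OCE}
R(X)=\inf_{w\in\R^d}\big\{\one\cdot w+E[l(-X-w)]\big\}.
\end{equation}
\end{Definition}

Since $l(x)\ge\one\cdot x$, this formula makes sense for every $X\in L^1$. In particular, it defines $R(X+m)$ even if the constant $m\in\R^d$ is not in $M^\theta$, which can happen.

\begin{Example}\label{ex}
Let $l(x_1,x_2)=e^{x_1}-1+x_2/2$ if $x_2\le0$, and $l(x_1,x_2)=+\infty$ otherwise. Then $l$ is a loss function, and every $X\in M^\theta$ has $X_2=0$.
\end{Example}

We can now state and prove Theorem 1.3 of \citet{kmt}.

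\begin{Theorem}\label{main}
Let $l$ be a loss function. On $M^\theta$, the map $R$ is real valued, convex, nonincreasing, continuous and subdifferentiable, and $R(X+m)=R(X)-\one\cdot m$ for $m\in\R^d$. It is positively homogeneous if $l$ is. For every $X\in M^\theta$,
\begin{equation}\label{rep}
R(X)=\max_{Q\in\mathcal D^{l^*}}\big\{E_Q[-X]-\alpha(Q)\big\}.
\end{equation}
\end{Theorem}

\begin{proof}
Fix $X\in M^\theta$, put $c=-R(X)$, and define
$$J(Z)=E[l^*(Z)+Z\cdot X],\qquad Z\in L^1.$$
Fenchel's inequality $x\cdot z\le l(x)+l^*(z)$ at $x=\pm2X$ gives
\begin{equation}\label{young}
2|Z\cdot X|\le l^*(Z)+\theta(2X).
\end{equation}
So $J$ is well defined, convex and bounded below. It is finite exactly when $E[l^*(Z)]$ is, and then $Z\ge0$ and $Z\cdot X$ is integrable. To obtain \eqref{rep}, we therefore have to show that $c$ is finite and that
\begin{equation}\label{goal}
c=\min\{J(Z):Z\in L^1,\ E[Z]=\one\}.
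\end{equation}
This is done in the first three items.

\begin{itemize}
\item \emph{Duality in $\R^d$.} The function $G(y)=\inf\{J(Z):Z\in L^1,\ E[Z]=y\}$ is convex and bounded below on $\R^d$, and $G(\one)\le J(\one)<\infty$. Its conjugate is
\begin{equation}\label{conj}
G^*(x)=\sup_{Z\in L^1}E[Z\cdot(x-X)-l^*(Z)]=E[l(x-X)].
\end{equation}
In the second equality, ``$\le$'' is Fenchel's inequality. For ``$\ge$'', take a sequence $(z^k,l^*(z^k))$ dense in $\{(z,l^*(z)):z\in\dom l^*\}$, and let $A_k=z^k\cdot(x-X)-l^*(z^k)$. Each $A_k$ is integrable, and $\sup_kA_k=l(x-X)$ because $l=l^{**}$. Choosing $Z=z^k$ on the event that $k$ is the first index maximizing $A_1,\dots,A_n$ gives $G^*(x)\ge E[\max_{k\le n}A_k]$. Monotone convergence now proves \eqref{conj}.

Taking $x=-w$ in \eqref{OCE}, we see that $G^{**}(\one)=c$. By \eqref{biconj}, $\inf G\le c\le G(\one)$. Thus $c$ is finite, and $J(Z)\ge c$ whenever $E[Z]=\one$. Also by \eqref{biconj}, none of the sets
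$$C_n=\big\{Z\in L^1:\ \|E[Z]-\one\|\le1/n,\ \ J(Z)\le c+1/n\big\}$$
is empty. These sets are convex, decrease with $n$, and consist of nonnegative vectors.

\item \emph{An almost sure limit.} For $Z\ge0$, let $\Phi(Z)=\sum_iE[e^{-2Z_i}]\in[0,d]$. The numbers $\varphi_n=\inf_{C_n}\Phi$ increase to a limit $\varphi$. Pick $Z^n\in C_n$ with $\Phi(Z^n)\le\varphi_n+1/n$. For $k\ge n$, the midpoint of $Z^n$ and $Z^k$ lies in $C_n$, so
\begin{align*}
\sum_{i=1}^dE\big[(e^{-Z^n_i}-e^{-Z^k_i})^2\big]&=\Phi(Z^n)+\Phi(Z^k)-2\Phi\Big(\frac{Z^n+Z^k}2\Big)\\
&\le2(\varphi-\varphi_n)+2/n.
\end{align*}
Each sequence $(e^{-Z_i^n})_n$ is therefore Cauchy in $L^2$. Along a subsequence, $Z^n$ converges a.s.\ to some $Z$ with values in $[0,\infty]^d$. Fatou's lemma gives $E[Z]\le\one$, so $Z\in L^1$.

\item \emph{Putting back the lost mass.} Let $u=\one-E[Z]$. We claim that $Z^*=Z+u$, which has mean $\one$, attains \eqref{goal}. For $x\in\dom l$ and $0<t<1$, Fenchel's inequality and the convexity of $l$ give
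$$l^*(Z^n)+Z^n\cdot(X-tx)\ \ge\ -l(tx-X)\ \ge\ -t\,l(x)-(1-t)\,\theta\Big(\frac X{1-t}\Big).$$
The right-hand side is integrable and $l^*$ is lower-semicontinuous. Fatou's lemma along the subsequence thus yields $J(Z)-tx\cdot E[Z]\le c-tx\cdot\one$. In particular $J(Z)$ is finite, and letting $t\uparrow1$,
\begin{equation}\label{key}
x\cdot u\le\delta:=c-J(Z)\qquad\text{for all }x\in\dom l.
\end{equation}
By the definition of $l^*$, it follows that $l^*(Z+u)\le l^*(Z)+\delta$. Furthermore, almost surely $l(kX)\le\theta(kX)<\infty$ for all $k\in\mathbb Z$, so \eqref{key} forces $X\cdot u=0$ a.s. Hence
$$J(Z^*)\le J(Z)+\delta=c,$$
which proves \eqref{goal} and \eqref{rep}.

\item \emph{Convexity and monotonicity.} By \eqref{rep}, $R$ is a maximum of nonincreasing affine maps.

\item \emph{Cash invariance and positive homogeneity.} In \eqref{OCE}, replace $w$ by $w-m$ to compute $R(X+m)$, and by $\lambda w$ to compute $R(\lambda X)$ for $\lambda>0$.

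\item \emph{Continuity.} Let $H\in M^\theta$ with $\|H\|_\theta<1$, so that $R(\pm H)\le E[\theta(H)]\le1$. For $0<t\le1/2$ and $b=R(2X)+1-2R(X)$, convexity gives
$$R(X\pm tH)\le(1-2t)R(X)+tR(2X)+tR(\pm H)\le R(X)+tb.$$
Since also $R(X+tH)+R(X-tH)\ge2R(X)$, we get $|R(X+tH)-R(X)|\le tb$, and $b$ does not depend on $H$.

\item \emph{Subdifferentiability.} By \eqref{rep}, $R(X+H)\ge R(X)-E[Z^*\cdot H]$ for all $H\in M^\theta$. The linear form $H\mapsto-E[Z^*\cdot H]$ is continuous: by \eqref{young} with $H/2$ in place of $X$, it is bounded by $E[l^*(Z^*)]+1$ on the open unit ball. \qedhere
\end{itemize}
\end{proof}

\begin{Remark}\
\begin{enumerate}
\item Since $\theta\ge l$, we have $E[\theta^*(Z^*)]\le E[l^*(Z^*)]<\infty$. So the subgradient $-Z^*$ lies in the Orlicz space $L^{\theta^*}$ used by \citet{kmt}.
\item If $l$ is finite, then \eqref{key} gives $u=0$ at once. Otherwise mass can really be lost. In Example \ref{ex}, take $X=0$ and Lebesgue measure on $[0,1]$. The densities $(1,\frac12+\frac n2 1_{[0,1/n]})$ are all optimal and converge a.s.\ to $(1,\frac12)$.
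\item The proof uses only $l(x)\ge\one\cdot x$, not the strict inequality, and it does not need the infimum in \eqref{OCE} to be attained.
\end{enumerate}
\end{Remark}

\section{Risk allocations}\label{RA}

With an optimal density in hand, Theorem 1.5 of \citet{kmt} also follows without an interchange theorem. We write $E[\partial l(Y)]$ for the set of means of those $Z\in L^1$ that satisfy $Z\in\partial l(Y)$ a.s.

\begin{Definition}
A vector $m\in\R^d$ that attains the infimum in \eqref{OCE} is called a risk allocation of $X$.
\end{Definition}

\begin{Theorem}
Let $l$ be a loss function and $X\in M^\theta$. The risk allocations of $X$ form a nonempty compact set, and $m$ belongs to it if and only if
$$\one\in E[\partial l(-X-m)].$$
For any such $m$, the maximizers in \eqref{rep} are exactly the $Q$ whose density $Z$ satisfies $Z\in\partial l(-X-m)$ a.s.\ and $E[Z]=\one$.
\end{Theorem}

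\begin{proof}
Let $f(w)=\one\cdot w+E[l(-X-w)]$, which is lower-semicontinuous by \eqref{conj}. The function $h(x)=l(x)-\one\cdot x$ is lower-semicontinuous and positive on the unit sphere, so it is at least some $\kappa>0$ there. As $h$ is convex and nonnegative with $h(0)=0$, we have $h(x)\ge\kappa(\|x\|-1)$ for all $x$. Consequently,
$$f(w)=E[h(-X-w)]-\one\cdot E[X]\ge\kappa\big(\|w\|-E[\|X\|]-1\big)-\one\cdot E[X],$$
and the minimizers of $f$ form a nonempty compact set.

Next, for $m\in\R^d$ and $Z\in L^1$ with $E[Z]=\one$,
$$\big(f(m)-R(X)\big)+\big(J(Z)+R(X)\big)=E\big[l(-X-m)+l^*(Z)-Z\cdot(-X-m)\big].$$
Both terms on the left are nonnegative. The integrand on the right is nonnegative, and vanishes exactly where $Z\in\partial l(-X-m)$. So $Z\in\partial l(-X-m)$ a.s.\ if and only if $m$ is a risk allocation and $Z$ attains \eqref{goal}. Since \eqref{goal} is attained, both remaining assertions follow.
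\end{proof}

\begin{thebibliography}{99}

\bibitem[Armenti et~al.(2018)]{armenti}
Armenti, Y., Cr\'epey, S., Drapeau, S., and Papapantoleon, A. (2018). Multivariate shortfall risk allocation and systemic risk. \emph{SIAM J. Financial Math.}, 9:90--126.

\bibitem[Artzner et~al.(1999)]{artzner}
Artzner, P., Delbaen, F., Eber, J.-M., and Heath, D. (1999). Coherent measures of risk. \emph{Math. Finance}, 9:203--228.

\bibitem[Ben-Tal and Teboulle(1986)]{bt86}
Ben-Tal, A. and Teboulle, M. (1986). Expected utility, penalty functions, and duality in stochastic nonlinear programming. \emph{Management Sci.}, 32:1445--1466.

\bibitem[Ben-Tal and Teboulle(2007)]{bt07}
Ben-Tal, A. and Teboulle, M. (2007). An old-new concept of convex risk measures: the optimized certainty equivalent. \emph{Math. Finance}, 17:449--476.

\bibitem[Biagini and Frittelli(2009)]{bf}
Biagini, S. and Frittelli, M. (2009). On the extension of the Namioka--Klee theorem and on the Fatou property for risk measures. In \emph{Optimality and Risk: Modern Trends in Mathematical Finance}, pages 1--28. Springer.

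\bibitem[Borwein and Lewis(1991)]{bl}
Borwein, J.~M. and Lewis, A.~S. (1991). Duality relationships for entropy-like minimization problems. \emph{SIAM J. Control Optim.}, 29:325--338.

\bibitem[Cheridito and Li(2009)]{cl}
Cheridito, P. and Li, T. (2009). Risk measures on Orlicz hearts. \emph{Math. Finance}, 19:189--214.

\bibitem[Csisz\'ar and Mat\'u\v{s}(2012)]{cm}
Csisz\'ar, I. and Mat\'u\v{s}, F. (2012). Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities. \emph{Kybernetika}, 48:637--689.

\bibitem[Delbaen and Schachermayer(1994)]{ds}
Delbaen, F. and Schachermayer, W. (1994). A general version of the fundamental theorem of asset pricing. \emph{Math. Ann.}, 300:463--520.

\bibitem[Drapeau et~al.(2014)]{dkp}
Drapeau, S., Kupper, M., and Papapantoleon, A. (2014). A Fourier approach to the computation of CV@R and optimized certainty equivalents. \emph{J. Risk}, 16(6):3--29.

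\bibitem[F\"ollmer and Schied(2002)]{fs}
F\"ollmer, H. and Schied, A. (2002). Convex measures of risk and trading constraints. \emph{Finance Stoch.}, 6:429--447.

\bibitem[Frittelli and Rosazza~Gianin(2002)]{frg}
Frittelli, M. and Rosazza~Gianin, E. (2002). Putting order in risk measures. \emph{J. Banking Finance}, 26:1473--1486.

\bibitem[Kaaka\"i et~al.(2022)]{kmt}
Kaaka\"i, S., Matoussi, A., and Tamtalini, A. (2022). Multivariate optimized certainty equivalent risk measures and their numerical computation. arXiv:2210.13825.

\bibitem[Kramkov and Schachermayer(1999)]{ks}
Kramkov, D. and Schachermayer, W. (1999). The asymptotic elasticity of utility functions and optimal investment in incomplete markets. \emph{Ann. Appl. Probab.}, 9:904--950.

\bibitem[Rockafellar(1968)]{r68}
Rockafellar, R.~T. (1968). Integrals which are convex functionals. \emph{Pacific J. Math.}, 24:525--539.

\bibitem[Rockafellar(1970)]{r70}
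Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[Rockafellar(1971)]{r71}
Rockafellar, R.~T. (1971). Integrals which are convex functionals, II. \emph{Pacific J. Math.}, 39:439--469.

\bibitem[Rockafellar and Wets(1982)]{rw}
Rockafellar, R.~T. and Wets, R.~J.-B. (1982). On the interchange of subdifferentiation and conditional expectation for convex functionals. \emph{Stochastics}, 7:173--182.

\bibitem[Strassen(1965)]{strassen}
Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36:423--439.

\end{thebibliography}
\end{document}
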